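# COMBINING RELIABLE BELIEF REVISERS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A method built to answer countably many empirical questions may in fact answer uncountably many. We ask when all of this ability can be kept while the method is combined with others or given new questions. The setting is that of Kelly, Schulte and Hendricks: ideal methods read a data stream in a fixed order. We determine exactly when countably many AGM methods can be pooled, and when finitely many can be pooled by an AGM method. Some pairs can be pooled only by a method that conjectures refuted theories. An AGM method can be extended to every further countable solvable problem just in case it is refuted infinitely often on only countably many streams. A Borel family of questions can be solved together with every countable solvable problem just in case there is a standard of corroboration under which ever better corroborated theories, however chosen, converge to the right answers.

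## 1. RELIABILITY AND CUMULATIVE PROGRESS

One may ask of an inductive method that it find the truth about the questions put to it. One may also ask that its successes be cumulative, so that when a new question comes up, some successor method answers it together with all the old ones. The second demand does not follow from the first. Suppose that the binary digits of a quantity $\theta$ are observed one at a time. A scientist who always adopts the least value compatible with the data converges to the truth about $\theta\le r$, for every real $r$. A colleague who adopts the greatest value converges to the truth about $\theta\ge r$. Both obey the belief revision axioms of Alchourrón, Gärdenfors and Makinson (AGM). Yet no method of any kind can do the work of both.

Learning theoretic studies of belief revision usually fix a problem and then look for a reviser that solves it. Kelly, Schulte and Hendricks (1997), hereafter KSH, showed that every solvable countable family of questions is solved by an AGM method. Martin and Osherson (1997), Kelly (1999), and Baltag, Gierasimczuk and Smets (2016) obtained positive results in other settings, the last for all solvable partitions of an epistemic space. Here we begin with the method and consider everything it learns. Conflicts between methods are familiar in computable learning (Blum and Blum, 1975), but those studied below have nothing to do with computability.

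The closest mathematical precedent is Lecomte's (2003) study of families of Baire class one functions that can be recovered from their values on a single dense sequence. He gives necessary conditions and sufficient conditions for this, and the example just described is essentially his example of the split interval. Our concern is with when such families can be combined.

We give exact criteria for pooling countably many AGM methods (proposition 3) and for pooling finitely many by an AGM method (proposition 5). The criteria differ, so the AGM axioms restrict even ideal agents once there are uncountably many questions (proposition 6). We then characterize the Borel problems, and the AGM methods, that can be combined with every countable solvable problem (propositions 9 and 10). Every countable solvable problem has a solution that can always be extended in this way. It has an AGM solution of that kind only if it can be solved with finitely many false conjectures on each stream (proposition 11).

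## 2. THE SCOPE OF A METHOD

Let $\mathcal N$ be the set of *streams*, or infinite sequences of natural numbers. We write $\varepsilon|n$ for the first $n$ entries of $\varepsilon$. For a finite sequence $e$, $|e|$ is its length and the *fan* $[e]$ is the set of streams extending it. Topological terms refer to the topology generated by the fans. "Almost all" means "all but finitely many".

A *proposition* is a subset of $\mathcal N$, and a *problem* is any collection of propositions. A *method* $\delta$ assigns a proposition $\delta(e)$, its conjecture, to each finite sequence $e$. Two streams *agree about* $H$ if both or neither belong to $H$. A proposition is *right about $H$ on $\varepsilon$* if it is nonempty and all its members agree with $\varepsilon$ about $H$.

**Definition 1** *Scope*

*$\delta$* decides *$H$ $\iff$ on each stream $\varepsilon$, $\delta(\varepsilon|n)$ is right about $H$ for almost all $n$. The* scope *$\mathrm{Sc}(\delta)$ is the set of all propositions that $\delta$ decides.*

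*$\delta$* solves *$\Lambda$ $\iff$ $\Lambda\subseteq \mathrm{Sc}(\delta)$. It* truly solves *$\Lambda$ if, in addition, each $\varepsilon$ belongs to $\delta(\varepsilon|n)$ for almost all $n$.*

For countable $\Lambda$ closed under complementation, these are KSH's piecemeal and truly piecemeal discovery. A scope is closed under complements and finite intersections. Each of its nonempty members includes a nonempty conjecture, and a method has only countably many conjectures. Hence:

$(\dagger)$ *No scope contains uncountably many disjoint nonempty propositions.*

This justifies the opening example. Put $\theta(\varepsilon)=\sum_n \min(\varepsilon(n),1)2^{-n-1}$. The method $e\mapsto\{e^\frown 000\ldots\}$ decides each proposition $\theta\le r$, and $e\mapsto\{e^\frown111\ldots\}$ decides each proposition $\theta\ge r$. A method deciding all of these would decide each proposition $\theta=r$, contrary to $(\dagger)$.

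## 3. WHAT A BELIEF REVISER MUST LEARN

A method is *data retentive* if $\delta(e)\subseteq[e]$ for all $e$, and *consistent* if $\delta(e)\cap[e]\neq\emptyset$ for all $e$. Its conjecture $\delta(e)$ is *refuted* by the next datum $q$ if $\delta(e)\cap[e^\frown q]=\emptyset$. The method is *stubborn* if $\delta(e^\frown q)\subseteq\delta(e)$ whenever there is no refutation. It is *timid* if $\delta(e^\frown q)\supseteq\delta(e)\cap[e^\frown q]$ whenever there is no refutation.

KSH (proposition 2) show that these four properties characterize the methods obtained by AGM revision on the data. We take them as the definition of an *AGM method*. For such a method, induction gives:

$(\ddagger)$ *If $e'$ extends $e$ and $\delta(e)$ meets $[e']$, then $\delta(e')=\delta(e)\cap[e']$.*

Every AGM method decides every fan. Call a method *closed* if all its conjectures are closed sets. We need three elementary constructions. The first is the one used in KSH's proposition 3.

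**Proposition 1**

1. *If $\gamma$ is consistent, some AGM method solves $\mathrm{Sc}(\gamma)$.*
2. *If $\delta$ is AGM, then $e\mapsto\mathrm{cl}(\delta(e))$ is AGM and has the same scope.*
3. *Let closed sets $F_0,F_1,\ldots$ cover $\mathcal N$. Their* enumeration method*, which conjectures the first nonempty set $F_i\cap[e]$, is closed and AGM. If $i$ is least with $\varepsilon\in F_i$, its conjecture on $\varepsilon|n$ is $F_i\cap[\varepsilon|n]$ for almost all $n$.*

Proof: (1) At the start, and after each refutation, choose $\tau\in\gamma(e)\cap[e]$ and conjecture $\{\tau\}$ until it is refuted. If there is a last choice along $\varepsilon$, it is $\varepsilon$ itself. Otherwise the choices come from ever later conjectures of $\gamma$. In both cases every member of $\mathrm{Sc}(\gamma)$ is decided.

(2) Fans are clopen, so intersection with a fan commutes with closure. Hence the new method is AGM. If $\mathrm{cl}(\delta(e))$ is right about $H$ on $\varepsilon$, so is $\delta(e)$. Conversely, suppose that $H\in\mathrm{Sc}(\delta)$, that $\delta(e)$ is right about $H$ on $\varepsilon$, and that $\tau\in\mathrm{cl}(\delta(e))$. For large $n$, $\delta(\tau|n)$ is right about $H$ on $\tau$, and by $(\ddagger)$ it is a subset of $\delta(e)$. So $\tau$ agrees with $\varepsilon$ about $H$.

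(3) The index changes only upon refutation, and a closed set omitting $\varepsilon$ is disjoint from $[\varepsilon|n]$ for almost all $n$. □

By (2), we lose nothing by considering closed AGM methods. Let $R(\delta)$ be the set of streams along which $\delta$ is refuted infinitely often. Taking closures does not change this set. When $\delta$ is closed and AGM, $(\ddagger)$ gives
$$R(\delta)=\mathcal N-\bigcup_e\delta(e).$$
So on a stream in $R(\delta)$ every conjecture is false, and on any other stream almost every conjecture is true.

The *trail* of $\delta$ along $\varepsilon$ is the proposition
$$T_\varepsilon=\{\varepsilon\}\cup\bigcup_n\delta(\varepsilon|n).$$
Say that $\tau$ *departs from $\varepsilon$ at $n$* if $\tau|n=\varepsilon|n$ and $\tau(n)\neq\varepsilon(n)$.

**Proposition 2** *Let $\delta$ be a closed AGM method and let $\varepsilon$ be a stream.*

1. *If $\tau$ departs from $\varepsilon$ at $n$, then $\tau\in T_\varepsilon\iff\tau\in\delta(\varepsilon|n)$.*
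2. *$T_\varepsilon\in\mathrm{Sc}(\delta)$.*
3. *$T_\varepsilon\cap R(\delta)\subseteq\{\varepsilon\}$.*

Proof: (1) If $\tau\in\delta(\varepsilon|m)$, data retentiveness gives $m\le n$, and $(\ddagger)$ gives $\tau\in\delta(\varepsilon|n)$. The converse is immediate.

(2) Every conjecture along $\varepsilon$ is included in $T_\varepsilon$. Let $\tau$ depart from $\varepsilon$ at $n$. If $\tau\in T_\varepsilon$, then $\tau\in\delta(\varepsilon|n)=\delta(\tau|n)$. All later conjectures along $\tau$ are included in this set, and hence in $T_\varepsilon$. If $\tau\notin T_\varepsilon$, some $[\tau|m]$ with $m>n$ misses the closed set $\delta(\varepsilon|n)$. By (1) it misses $T_\varepsilon$, and so do all conjectures along $\tau$ from stage $m$ on.

(3) No conjecture meets $R(\delta)$. □

So a closed AGM method decides all of its own trails, whatever it was designed to do. A successor that loses nothing must decide them too.

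## 4. POOLING

A *team* is a finite or countable list $\delta_0,\delta_1,\ldots$ of closed AGM methods. We extend a finite list by repeating its last member. A method *pools* the team if it solves $\bigcup_i\mathrm{Sc}(\delta_i)$. Write $T^i_\varepsilon$ for the trails of $\delta_i$, and put
$$D_k(e)=\delta_0(e)\cap\cdots\cap\delta_k(e).$$

**Definition 2** *Deadlock*

*$\varepsilon$ is a* deadlock *of the team $\iff$ there is a $k$ such that $D_k(\varepsilon|n)=\emptyset$ for almost all $n$.*

On a deadlock, finitely many members end up contradicting one another permanently. A set is *scattered* if each of its nonempty subsets has an isolated point. Subsets and finite unions of scattered sets are scattered, as are countable closed subsets of $\mathcal N$.

**Proposition 3** *Let $Z$ be the set of deadlocks of a team. The team can be pooled $\iff$ $Z\cap R(\delta_i)$ is scattered for each $i$. In particular, a finite team can be pooled $\iff$ $Z$ is scattered.*

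Proof: On a stream outside $\bigcup_iR(\delta_i)$, each $D_k$ is eventually true. So $Z\subseteq\bigcup_iR(\delta_i)$, and the second assertion follows from the first.

($\Longrightarrow$) Let $\gamma$ pool the team. For $z\in Z$, choose $k,m$ such that $D_k(z|n)=\emptyset$ for all $n\ge m$. By proposition 2(1),
$$\{z\}=[z|m]\cap T^0_z\cap\cdots\cap T^k_z.$$
So $\gamma$ decides $\{z\}$, which means that $\gamma(z|n)=\{z\}$ for almost all $n$.

Suppose that a nonempty $Y\subseteq Z\cap R(\delta_i)$ has no isolated points. Then we can recursively choose distinct $z_0,z_1,\ldots\in Y$ and $n_0<n_1<\cdots$ such that $\gamma(z_j|n_j)=\{z_j\}$ and $z_{j+1}\in[z_j|n_j]$. Let $\varepsilon$ extend all the sequences $z_j|n_j$. By proposition 2(3), at most one $z_j$ lies in $T^i_\varepsilon$. So $\gamma$ is wrong about $T^i_\varepsilon$ infinitely often on $\varepsilon$, a contradiction.

($\Longleftarrow$) We begin with a fact about an arbitrary scattered set $Y$. Let $\mathrm{rk}(z)$ be the Cantor–Bendixson rank of $z$ in $Y$. Choose $n(z)$ so that $z$ is the only point of $Y\cap[z|n(z)]$ of rank at least $\mathrm{rk}(z)$. If $z'\neq z$ and $z'|n(z')$ extends $z|n(z)$, then $\mathrm{rk}(z')<\mathrm{rk}(z)$. Hence $z\mapsto z|n(z)$ is injective, $Y$ is countable, and each stream extends $z|n(z)$ for only finitely many $z\in Y$.

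Let $n_i$ be such a function for $Z\cap R(\delta_i)$. Since $Z$ is countable, we may list it without repetition as $z_0,z_1,\ldots$ (the list may be finite or empty). Choose $m_j$ so large that, for each $i\le j$:

- if $z_j\in R(\delta_i)$, then $m_j\ge n_i(z_j)$;
- if $z_j\notin R(\delta_i)$, then $z_j\in\delta_i(z_j|n)$ for all $n\ge m_j$.

We attach nonempty propositions, called *offers*, to finite sequences. The *special offer* $\{z_j\}$ is made at $z_j|n$ for every $n\ge m_j$. *Joint offers* are defined by recursion on length. If joint offers have been made at exactly $k$ proper initial segments of $e$, then $D_k(e)$ is offered at $e$, provided that it is nonempty. In particular, $D_0(\emptyset)$ is offered at the empty sequence. Let $\gamma(e)$ be any offer made at the longest initial segment of $e$ that carries one.

Along any $\varepsilon$, offers are made at infinitely many stages. For if there are only finitely many joint offers, then $\varepsilon\in Z$, and $\{\varepsilon\}$ is offered at almost all stages. It therefore suffices to fix $H\in\mathrm{Sc}(\delta_i)$ and show that, for almost all $n$, every offer at $\varepsilon|n$ is right about $H$ on $\varepsilon$.

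All but the first $i$ joint offers along $\varepsilon$ are subsets of the current conjecture of $\delta_i$, which is eventually right. Now let $J$ consist of those $j$ such that $\{z_j\}$ is a special offer somewhere along $\varepsilon$ and either $j<i$ or $z_j\in R(\delta_i)$. The choice of $n_i$ makes $J$ finite. For $j\in J$, either $z_j=\varepsilon$ and the offer is right, or the offer is made only finitely often along $\varepsilon$. If $j\notin J$ and $\{z_j\}$ is a special offer at $\varepsilon|n$, then $z_j\in\delta_i(z_j|n)=\delta_i(\varepsilon|n)$. This offer is right whenever $\delta_i(\varepsilon|n)$ is. □

One consequence identifies the questions that every reviser can take on without loss.

**Proposition 4** *Let $H$ be a proposition. $\mathrm{Sc}(\delta)\cup\{H\}$ is solvable for every AGM method $\delta$ $\iff$ the boundary of $H$ is countable.*

Proof: ($\Longleftarrow$) List the singletons of the boundary points together with the fans that lie inside $H$ or inside its complement. These closed sets cover $\mathcal N$, and their enumeration method $\eta$ decides $H$. If $\varepsilon$ is off the boundary, then $\eta(\varepsilon|n)=[\varepsilon|n]$ for almost all $n$. So the deadlocks of $\eta$ with any closed AGM method lie in the boundary, which is scattered. Apply proposition 3.

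($\Longrightarrow$) Suppose the boundary is uncountable. Passing to the complement if necessary, assume that $H$ contains uncountably many boundary points. Let $\delta$ conjecture a single stream extending the data until it is refuted, choosing the stream outside $H$ whenever possible. For every boundary point $\varepsilon\in H$ we have $T_\varepsilon\cap H=\{\varepsilon\}$. By $(\dagger)$, no method decides $H$ and all these trails. □

## 5. POOLING BY BELIEF REVISION

The method constructed in proposition 3 keeps its latest offer until another arrives, even if the data refute it in the meantime. Sometimes this cannot be avoided. For a finite team $\delta_0,\ldots,\delta_k$, call $e$ *disputed* if $D_k(e)=\emptyset$.

**Proposition 5** *For a finite team, the following statements are equivalent:*

1. *An AGM method pools the team.*
2. *A consistent method pools the team.*
3. *Some function $\pi$ predicts the next datum at disputed sequences with finitely many errors. That is, for each $\varepsilon$ there are only finitely many $n$ such that $\varepsilon|n$ is disputed and $\pi(\varepsilon|n)\neq\varepsilon(n)$.*

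Proof: (1) and (2) are equivalent by proposition 1(1).

Let a consistent $\gamma$ pool the team. Choose $\tau_e\in\gamma(e)\cap[e]$ and put $\pi(e)=\tau_e(|e|)$. Given $\varepsilon$, let $T=T^0_\varepsilon\cap\cdots\cap T^k_\varepsilon$. If $\pi$ errs at a disputed $e=\varepsilon|n$, then $\tau_e$ departs from $\varepsilon$ at $n$, so $\tau_e\notin T$ by proposition 2(1). Since $\varepsilon\in T$ and $\gamma$ decides $T$, this happens only finitely often.

Conversely, let $\pi$ satisfy (3). Starting from $e$, keep appending the prediction of $\pi$ as long as the current sequence is disputed. If the process stops at $e'$, let $\gamma(e)=D_k(e')$. If it generates a stream $\tau$, let $\gamma(e)=\{\tau\}$. Then $\gamma$ is consistent. Once $n$ is past the last error of $\pi$ on $\varepsilon$, the process started from $\varepsilon|n$ follows $\varepsilon$. So $\gamma(\varepsilon|n)$ is either $\{\varepsilon\}$ or a nonempty $D_k(\varepsilon|m)$ with $m\ge n$. Hence $\gamma$ pools the team. □

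**Proposition 6** *There are two AGM methods that can be pooled, but not by any consistent method. Hence some solvable problem has no AGM solution.*

Proof: If $e$ has an entry other than 0 or 1, let $\delta_0(e)=\delta_1(e)=[e]$. For binary $e$, let
$$\delta_0(e)=[e^\frown2],\qquad \delta_1(e)=\begin{cases}[e^\frown2]&\text{if $|e|$ is even,}\\ [e^\frown3]&\text{if $|e|$ is odd.}\end{cases}$$
Both methods are closed and AGM. The disputed sequences are the binary sequences of odd length. There are no deadlocks, so the pair can be pooled. But for any $\pi$ we can build a binary stream that differs from its prediction at every odd position. Apply proposition 5. □

Thus the countability assumption in KSH's proposition 3 cannot be dropped.

## 6. OPEN-ENDED PROBLEMS

We next ask which problems can be combined with every countable solvable problem. The answer involves a notion in the spirit of Popper's corroboration.[^1] Each complete theory $\{\tau\}$ is told in advance how long it must survive testing to earn each degree of credit.

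**Definition 3** *Open-Endedness and Corroboration*

*$\Lambda$ is* open-ended *$\iff$ $\Lambda\cup\Lambda'$ is solvable for every countable solvable $\Lambda'$. A method is open-ended if its scope is.*

*A* schedule *assigns to each stream $\tau$ natural numbers $t_0(\tau)\le t_1(\tau)\le\cdots$ with $t_k(\tau)\ge k$. The stream $\tau$ is* $k$-corroborated *on $\varepsilon$ if $\varepsilon$ extends $\tau|t_k(\tau)$.*

*$\Lambda$ is* corroborable *$\iff$ there is a schedule with the following property: for each $H\in\Lambda$ and each $\varepsilon$ there is a $k$ such that every stream $k$-corroborated on $\varepsilon$ agrees with $\varepsilon$ about $H$.*

In a corroborable problem it does not matter how theories are proposed. Any sequence of them whose corroboration grows without bound converges to the right answers.

**Proposition 7**

1. *A countable union of corroborable problems is corroborable.*
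2. *Every corroborable problem has an AGM solution.*
3. *If $\delta$ makes infinitely many true conjectures on each stream, then $\mathrm{Sc}(\delta)$ is corroborable.*

Proof: (1) Given schedules $t^i$, use $t_k(\tau)=\max_{i\le k}t^i_k(\tau)$.

(2) Let $\gamma(e)=\{\tau\in[e]:t_k(\tau)\le|e|\}$ for the largest $k$ that makes this set nonempty. If there is no such $k$, let $\gamma(e)=[e]$. For $n\ge t_k(\varepsilon)$, every member of $\gamma(\varepsilon|n)$ is $k$-corroborated on $\varepsilon$. So $\gamma$ is a consistent solution, and proposition 1(1) applies.

(3) Let $t_k(\tau)$ be the least $n\ge k$ with $\tau\in\delta(\tau|n)$. A stream $k$-corroborated on $\varepsilon$ then belongs to $\delta(\varepsilon|n)$ for some $n\ge k$. □

KSH observe that some countable solvable problems force infinitely many false conjectures. It is nonetheless always possible to make infinitely many true ones. The construction uses Dekker's (1954) device of true stages.

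**Proposition 8** *Every countable solvable problem is solved by a data retentive, consistent, stubborn method that makes infinitely many true conjectures on each stream. In particular, it is corroborable.*

Proof: Let $\gamma$ solve $\Lambda$. If $H$ or its complement is in $\Lambda$, then $H$ is the union over $n$ of the closed sets
$$\{\varepsilon:\emptyset\neq\gamma(\varepsilon|m)\subseteq H\text{ for all }m\ge n\}.$$
List all these sets, together with $\mathcal N$, as $C_0,C_1,\ldots$, and put
$$K(e,j)=[e]\cap\bigcap\{C_i:i<j\text{ and }C_i\cap[e]\neq\emptyset\}.$$
Fix $\varepsilon$ and $j$. For almost all $n$, the sets $C_i$ with $i<j$ that meet $[\varepsilon|n]$ are exactly those containing $\varepsilon$, and so $\varepsilon\in K(\varepsilon|n,j)$. It follows that:

$(*)$ *$\delta$ solves $\Lambda$ if, for all $\varepsilon$ and $j$, we have $\emptyset\ne\delta(\varepsilon|n)\subseteq K(\varepsilon|n,j)$ for almost all $n$.*

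Define a counter, starting with $k(\emptyset)=0$. Let $k(e^\frown q)$ be the least $i<k(e)$ such that $C_i$ meets $[e]$ but not $[e^\frown q]$. If there is none, let it be $k(e)+1$. Let $j(e)$ be the largest $j\le k(e)$ with $K(e,j)\neq\emptyset$, and put $\delta(e)=K(e,j(e))$. This method is data retentive and consistent.

Along any $\varepsilon$, each $C_i$ resets the counter at most once, so $k(\varepsilon|n)\to\infty$. Hence $j(\varepsilon|n)\to\infty$, and $\delta$ solves $\Lambda$ by $(*)$.

Suppose $\delta(e)$ meets $[e^\frown q]$. Then no $C_i$ with $i<j(e)$ is newly refuted. So $k(e^\frown q)\ge j(e)$ and $K(e^\frown q,j(e))=\delta(e)\cap[e^\frown q]\ne\emptyset$. Therefore $j(e^\frown q)\ge j(e)$, and $\delta$ is stubborn.

Finally, suppose $\varepsilon\notin\delta(\varepsilon|n)$. Let $i<k(\varepsilon|n)$ be least such that $C_i$ meets $[\varepsilon|n]$ and omits $\varepsilon$. At some stage $m>n$, at the latest when $C_i$ is refuted, we have $k(\varepsilon|m)\le i$. By the minimality of $i$, $\varepsilon\in K(\varepsilon|m,k(\varepsilon|m))$. So the conjecture at stage $m$ is true. □

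By propositions 7 and 8, every corroborable problem is open-ended. Call $\Lambda$ a *Borel problem* if it is the set of sections $B_a=\{\varepsilon:(a,\varepsilon)\in B\}$ of a Borel set $B\subseteq2^\omega\times\mathcal N$. Any uncountable Polish parameter space gives the same class. For these problems the converse holds.

**Proposition 9** *For a Borel problem $\Lambda$, the following statements are equivalent:*

1. *$\Lambda$ is open-ended.*
2. *$\Lambda\cup\{\{\tau\}:\tau\in Q\}$ is solvable for every countable set $Q$ of streams.*
3. *$\Lambda$ is corroborable.*
4. *$\Lambda\cup\Lambda'$ has an AGM solution for every corroborable $\Lambda'$.*

The argument, which uses Borel determinacy, is in the appendix. It follows that any countably many open-ended Borel problems have a common AGM solution.

Here is an uncountable corroborable problem. For each stream $\rho$, let
$$A_\rho=\{(\rho|n)^\frown(\rho(n)+1)^\frown000\ldots\;:\;n\in\omega\}.$$
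If $\tau$ has finitely many nonzero entries, let $t_k(\tau)$ be the least $n\ge k$ such that $\tau|n$ contains them all. Otherwise let it be the least $n\ge k$ such that $\tau|n$ contains at least $k$ of them. On an eventually zero stream, only that stream is $k$-corroborated for large $k$. On $\rho$, no member of $A_\rho$ is corroborated at all. Any remaining stream has a neighborhood disjoint from $A_\rho$. So $\{A_\rho:\rho\in\mathcal N\}$ is corroborable, although every stream is on the boundary of one of its members.

For contrast, let $L_\rho$ be the set of streams lexicographically at most $\rho$. The method $e\mapsto\{e^\frown000\ldots\}$ decides every $L_\rho$. But $\{L_\rho:\rho\in Y\}$ is not corroborable for any uncountable $Y$. Otherwise, choose for each $\rho\in Y$ a $k$ that works for $L_\rho$ on $\rho$. Two streams $\rho<\rho'$ in $Y$ must share both $k$ and the finite sequence $\rho|t_k(\rho)=\rho'|t_k(\rho')$. Then $\rho'$ is $k$-corroborated on $\rho$ but lies outside $L_\rho$.

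The same family shows that ZFC, if consistent, does not prove proposition 9 for arbitrary problems. Assume that any $\aleph_1$ functions from $\omega$ to $\omega$ are eventually dominated by a single function, as they are under Martin's axiom with $2^{\aleph_0}>\aleph_1$. Let $|Y|=\aleph_1$. Given a countable solvable $\Lambda'$, form the sets $K(e,j)$ for it as above. Choose $g_\rho(j)$ so that $\rho\in K(\rho|n,j)$ for all $n\ge g_\rho(j)$. Let $g$ be strictly increasing and eventually dominate each $g_\rho$ with $\rho\in Y$. On $e$, conjecture the lexicographically least member of the closed set $K(e,j)$, where $j$ is largest with $g(j)\le|e|$ and $K(e,j)\ne\emptyset$ (take $j=0$ if there is none). This solves $\Lambda'$ by $(*)$. On $\rho\in Y$ the conjectured stream is eventually at most $\rho$, and on every other stream the data decide $L_\rho$. So $\{L_\rho:\rho\in Y\}$ is open-ended without being corroborable.

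## 7. OPEN-ENDED METHODS

For the scope of an AGM method there is a simpler criterion, and it needs no definability assumption.

**Proposition 10** *For an AGM method $\delta$, the following statements are equivalent:*

1. *$\delta$ is open-ended.*
2. *$\mathrm{Sc}(\delta)\cup\{C\}$ is solvable for every closed proposition $C$.*
3. *$R(\delta)$ is countable.*
4. *$\mathrm{Sc}(\delta)$ is truly solvable.*

*If they fail, there is a closed $C$ such that every method deciding $C$ fails to decide continuum many members of $\mathrm{Sc}(\delta)$.*

Proof: We may assume that $\delta$ is closed. A closed $C$ is decided by conjecturing $C\cap[e]$ while this is nonempty and $[e]$ afterwards. So (1) implies (2).

Suppose (3) fails. Being an uncountable $G_\delta$ set, $R(\delta)$ includes a copy $C$ of the Cantor set. By proposition 2(3), $T_\varepsilon\cap C=\{\varepsilon\}$ for each $\varepsilon\in C$. These trails are therefore distinct, and by $(\dagger)$ a method deciding $C$ decides only countably many of them. This proves the last assertion and shows that (2) implies (3).

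Assume (3). The sets $\delta(e)$ and the singletons of members of $R(\delta)$ form a countable closed cover of $\mathcal N$. On each $\varepsilon$, their enumeration method is eventually true. By $(\ddagger)$, its conjecture on $\varepsilon|n$ is eventually either $\{\varepsilon\}$ or $\delta(\varepsilon|n)$. This gives (4).

Finally, (4) implies that $\mathrm{Sc}(\delta)$ is corroborable, by proposition 7(3), and hence open-ended. □

We can now return to the countable problems of KSH.

**Proposition 11** *Let $\Lambda$ be countable and solvable.*

1. *$\Lambda$ has an open-ended solution that is data retentive, consistent and stubborn.*
2. *$\Lambda$ has an open-ended AGM solution $\iff$ $\Lambda$ is truly solvable.*

Proof: (1) follows from propositions 8 and 7. The forward direction of (2) follows from proposition 10.

For the converse, let $\gamma$ truly solve $\Lambda$. The sets
$$X_n=\{\varepsilon:\varepsilon\in\gamma(\varepsilon|m)\text{ for all }m\ge n\}$$
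cover $\mathcal N$. Let $\delta(e)$ be the first nonempty set $X_n\cap[e]$. This is an AGM method. Along $\varepsilon$, its index settles on the least $n$ with $\varepsilon\in\mathrm{cl}(X_n)$, so $R(\delta)=\emptyset$. For large $m$ we have $\delta(\varepsilon|m)=X_n\cap[\varepsilon|m]\subseteq\gamma(\varepsilon|m)$. So $\delta$ solves $\Lambda$, and it is open-ended by proposition 10. □

Consider the problem of determining, for each $n$, whether only zeros occur from position $n$ on. KSH show that it is solvable but not truly solvable. So for each of its AGM solutions there is a refutable hypothesis that no method can decide while retaining that solution's scope. A scientist who gives up timidity, and keeps the other three properties, can solve the same problem and remain open-ended.

## 8. CONSERVATISM, TRUTH, AND PROGRESS

These results do not say that a belief reviser learns less than other consistent methods. By proposition 1, each such method is matched by an AGM method. The difficulty is that a reviser must also decide its own trails. Where its conjectures are always false, those trails record its particular way of being wrong, and other questions may call for different errors. One might not mind losing the trails, but the opening example shows that losses can also affect ordinary hypotheses about a parameter.

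This gives a reliabilist reason to care whether conjectures are true, beyond whether they yield the right answers. A method that is true infinitely often on each stream can be extended to any further countable solvable problem. An AGM method can be extended in this way just in case everything it learns could have been learned with eventually true conjectures.

Some questions remain open. We have not shown that the scope of every open-ended method is corroborable, since proposition 9 covers only Borel problems. Does this hold for all methods with Borel conjectures? What replaces the prediction criterion of proposition 5 for infinite teams? And which computable teams can be pooled computably?

## APPENDIX: PROOF OF PROPOSITION 9

(3) implies (4) by proposition 7, and (4) implies (1) by proposition 8. To see that (1) implies (2), list $Q$ and conjecture the first listed stream extending $e$, or $[e]$ if there is none. This solves $\{\{\tau\}:\tau\in Q\}$.

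Assume (2), and let $\Lambda=\{B_a:a\in2^\omega\}$ with $B$ Borel. We derive (3) from a game between a demon and a scientist.[^2] Put $e_{-1}=\emptyset$. In round $j$:

- the demon plays a stream $\tau_j\in[e_{j-1}]$ and a bit $a(j)$;
- the scientist plays an initial segment $e_j$ of $\tau_j$ that is longer than $e_{j-1}$.

A play determines a parameter $a$ and a stream $\varepsilon$ extending every $e_j$. The scientist wins if $\tau_j$ agrees with $\varepsilon$ about $B_a$ for almost all $j$.

Give the set of moves the discrete topology and the set of plays the product topology. Then $a$, $\varepsilon$ and each $\tau_j$ depend continuously on the play, so the winning condition is Borel. Martin's theorem says that a game with Borel payoff on a nonempty pruned tree, over an arbitrary set of moves, is determined (Kechris, 1995, Theorem 20.5).

*Step 1: The scientist has a winning strategy.*

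Fix a strategy for the demon. The scientist has only countably many finite sequences of moves, so the set $Q$ of streams that this strategy can play is countable. Let $\gamma$ solve $\Lambda\cup\{\{\tau\}:\tau\in Q\}$. The scientist can answer each $\tau_j$ with an $e_j$ so long that $\gamma(e_j)=\{\tau_j\}$. The $e_j$ are ever longer initial segments of $\varepsilon$, and $\gamma$ decides $B_a$, so the scientist wins this play. Thus the demon has no winning strategy. By determinacy the scientist has one, which we call $\sigma$.

A *position* is a finite sequence of complete rounds played according to $\sigma$. Let $e(p)$ be the scientist's last move in $p$, or $\emptyset$ if $p$ is empty. For $\tau\in[e(p)]$ and a bit $b$, let $p*(\tau,b)$ be the position reached when the demon plays $(\tau,b)$ and $\sigma$ replies. Put
$$S(p,b,e)=\{\tau\in[e(p)]:e(p*(\tau,b))=e\}.$$
Say that $p$ *fits* $(a,\varepsilon)$ if its bits form an initial segment of $a$ and $e(p)$ is an initial segment of $\varepsilon$. The empty position fits every pair.

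*Step 2: Every $A\subseteq\mathcal N$ has a countable subset $A^*$ such that, for each $\varepsilon\in A$ and $H\in\Lambda$, some member of $A^*$ agrees with $\varepsilon$ about $H$.*

Choose a representative from each nonempty set $A\cap S(p,b,e)$. Let $P_A$ be the smallest set of positions that contains the empty position and, with each $p$, contains $p*(\tau,b)$ whenever $\tau$ is the representative of some $A\cap S(p,b,e)$. This set is countable. Let $A^*$ consist of the streams played in its positions.

Let $\varepsilon\in A$ and $H=B_a$. Suppose that $p\in P_A$ has $j$ rounds and fits $(a,\varepsilon)$. Then $e=e(p*(\varepsilon,a(j)))$ is an initial segment of $\varepsilon$, and $A\cap S(p,a(j),e)$ contains $\varepsilon$. Playing its representative with the bit $a(j)$ extends $p$ to a position in $P_A$ that still fits $(a,\varepsilon)$. Repeating this gives a play according to $\sigma$ with outcome $(a,\varepsilon)$. The scientist wins it, so almost all its streams agree with $\varepsilon$ about $H$. They all belong to $A^*$.

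*Step 3: $\Lambda$ is corroborable.*

Apply step 2 to each set $S(p,b,e)$. Let $P$ be the smallest set of positions that contains the empty position and, with each $p$, contains $p*(\tau,b)$ for all $b$, $e$ and $\tau\in S(p,b,e)^*$. This set is countable, so list it as $p_0,p_1,\ldots$. Define a schedule by
$$t_k(\tau)=\max\Big(\{k\}\cup\{\,|e(p_i*(\tau,b))|:i\le k,\ b\in\{0,1\},\ \tau\in[e(p_i)]\,\}\Big).$$

Suppose it fails for some $B_a$ and $\varepsilon$. Then for every $k$, some stream is $k$-corroborated on $\varepsilon$ and disagrees with $\varepsilon$ about $B_a$.

Let $p_i$ have $j$ rounds and fit $(a,\varepsilon)$. Take $k\ge\max(i,|e(p_i)|)$ and such a stream $\tau$ for this $k$. Since $\tau$ coincides with $\varepsilon$ in its first $t_k(\tau)\ge k$ entries, $\tau\in[e(p_i)]$. The reply $e=e(p_i*(\tau,a(j)))$ is an initial segment of $\tau$ of length at most $t_k(\tau)$, so it is an initial segment of $\varepsilon$. By step 2, some $\tau'\in S(p_i,a(j),e)^*$ agrees with $\tau$ about $B_a$, and hence disagrees with $\varepsilon$. The position $p_i*(\tau',a(j))$ belongs to $P$ and fits $(a,\varepsilon)$.

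Starting from the empty position, we obtain a play according to $\sigma$, with outcome $(a,\varepsilon)$, in which every stream played disagrees with $\varepsilon$ about $B_a$. This contradicts the choice of $\sigma$. □

[^1]: Mathematically, corroborability is a two-topology version of semi-stratifiability (Creede, 1970), and solvability is similarly related to metric quarter-stratifiability (Banakh, 2002). Schedules also resemble the gauges by which Lee, Tang and Zhao (2001) characterize Baire class one functions.

[^2]: For a single function, games of this kind are due to Kiss (2017) and to Balcerzak, Natkaniec and Szuca (2021), who also treat equi-Baire one families. Letting the demon spell out the parameter is the standard device of unfolding (Kechris, 1995, §21).
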